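\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}

\begin{document}

\title{A Short Proof that Digraph Homomorphism Problems\\ with a Weak Near Unanimity Polymorphism are Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a fixed finite digraph with an idempotent weak near unanimity polymorphism of arity $k$. We give a short proof of the theorem of Bulatov and Zhuk that one can decide in polynomial time whether an input digraph $G$ has a homomorphism to $H$. We quote three general facts about finite algebras and prove the rest. Our algorithm runs in time $|G|^{\mathcal O(|H|)}$. We do not obtain the sharper bound $\mathcal O(|G|^4|H|^{k+4})$ stated by Feder, Kinne, Murali and Rafiey.
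\end{abstract}

\section{Introduction}

Digraphs are finite, and $|G|$ is the size of the vertex set $V(G)$. A map from $V(G)$ to $V(H)$ that takes arcs to arcs is a \emph{homomorphism}. With $H$ fixed, $HOM(H)$ is the problem of deciding whether an input $G$ has such a map.

Hell and Ne\v{s}et\v{r}il \cite{HN} showed that $HOM(H)$ is in $P$ or $NP$-complete when $H$ is undirected. Feder and Vardi \cite{FV} conjectured the same for every constraint satisfaction problem (CSP) with a finite template, and reduced their conjecture to digraphs. The dividing line is described by \emph{polymorphisms}, the homomorphisms $\phi:H^k\to H$. For $k\ge2$, we call $\phi$ a \emph{weak near unanimity} (weak NU) polymorphism if it satisfies
\[
\phi(a,\dots,a)=a,\qquad \phi(b,a,\dots,a)=\phi(a,b,a,\dots,a)=\dots=\phi(a,\dots,a,b).
\]
If the core of $H$ has no weak NU polymorphism, then $HOM(H)$ is $NP$-complete \cite{BJK,MM}. Bulatov \cite{B17} and Zhuk \cite{Z20} settled the conjecture by giving algorithms for the remaining case.

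Both later simplified their arguments \cite{B20,Z24}. The proof in \cite{Z24}, which is the closest to ours, takes about thirty pages. Recently Zhuk \cite{Z26} gave another proof, which rounds affine relaxations by means of terms constructed inductively from the supernilpotent case. He also reports announcements by Anthropic and by Peng and Wu. We have not seen those two works and make no comparison with them.

We give a new proof of the following.

\begin{theorem}\label{main}
Let $H$ be a fixed digraph with a weak NU polymorphism. Then $HOM(H)$ is in $P$. It can be solved in time $|G|^{\mathcal O(|H|)}$, up to a factor depending only on $H$.
\end{theorem}

This is the tractability assertion in the main theorem of Feder, Kinne, Murali and Rafiey \cite{FKMR}. Their theorem also states the running time $\mathcal O(|G|^4|H|^{k+4})$, and \emph{we do not prove that bound}. For fixed $k$ it is polynomial in $G$ and $H$ together. Whether weak NU CSPs have an algorithm polynomial in both the instance and the template is listed as open by Bodirsky \cite{Bod}, who obtains time $\widetilde{\mathcal O}(d^{\mathcal O(d)}N^6)$ for domain size $d$ and input length $N$. Willard \cite{W} refuted an earlier version of the algorithm in \cite{FKMR}. We use no result of that paper.

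\paragraph{High Level View}
We keep a list of values for every variable and every pair of variables, and begin with the usual $(2,3)$-consistency check. For each variable $y$ we then form a relaxation $N_y$. Two kinds of variables are kept exact in $N_y$: those whose pair list with $y$ is disconnected, and those we call central. The occurrences of any other variable need only agree modulo a minimal congruence. The relaxation is solved by recursion on the size of the lists, followed by linear algebra. We delete every pair of values that some $N_y$ rules out. If this process stops with nonempty lists, then the instance has a solution.

To prove the last statement, we shrink the lists to singletons and maintain one invariant. Every network of constraints that realizes all the listed pairs must still have a solution in the shrunken lists. When shrinking the list of $y$ requires a choice between congruence classes, a solution of $N_y$ makes that choice. If the choice destroyed the invariant, then weakening a single equality would reveal a variable that $N_y$ should have kept exact.

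\paragraph{Relation to Earlier Proofs}
The relaxations combine Bulatov's block-minimality and quotient instances \cite{B17} with Zhuk's irreducibility \cite{Z20}. Recursion on the variables whose lists shrink also appears in \cite{FKMR}. Our cells are a reduced form of Zhuk's chains of strong and linear subuniverses \cite{Z24}, and Section~\ref{sec:cells} proves versions of his intersection and propagation properties. Claim~2 in Lemma~\ref{complete} follows an argument of his, and Lemma~\ref{central} corresponds to his lemma on perfect linear congruences. Forks come from Bulatov and Dalmau \cite{BD}.

The saving has three sources. First, the properties of cells follow quickly from one statement about tolerances, Lemma~\ref{cover}. Second, the invariant above replaces the induction on crucial instances in \cite{Z20,Z24}. We need no parallelogram property, no polynomially complete algebras and no composition of bridges. Third, Lemma~\ref{forks} deals with the central variables by one application of the weak NU identity. It replaces Mar\'oti's reduction in \cite{B17} and the learning of equations in \cite{Z20}. To our knowledge the second and third ideas are new.

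\section{Necessary Definitions}

All algebras are finite, nonempty and idempotent. Thus singletons and congruence classes are subalgebras. We write $\Delta$ for the equality relation. A subalgebra $\rho\le A\times B$ is \emph{subdirect} if it projects onto both factors. It is \emph{linked} if it is subdirect and connected as a bipartite graph. A \emph{tolerance} of $A$ is a reflexive symmetric subalgebra of $A^2$. Surjective homomorphisms map tolerances to tolerances, and the transitive closure of a union of tolerances is a congruence.

\begin{dfn}[absorption]
A subalgebra $C\le A$ is \emph{absorbing} if some ternary term takes a value in $C$ whenever at least two of its arguments lie in $C$. It is \emph{$2$-absorbing} if some binary term takes a value in $C$ whenever at least one argument lies in $C$. We call $A$ \emph{absorption-free} if it has no proper absorbing subalgebra.
\end{dfn}

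A $2$-absorbing subalgebra is absorbing. Both properties pass to images and preimages under surjective homomorphisms, and to nonempty intersections $C\cap E\le E$ with a subalgebra $E$. So quotients of absorption-free algebras are absorption-free. The same holds for finite products, as one sees from the fibres and a projection of an absorbing subalgebra.

\begin{fact}[Barto and Kozik \cite{BK}]\label{cyclic}
An algebra $A$ with a weak NU term has, for every prime $p>|A|$, a \emph{cyclic} term of arity $p$, that is, a term satisfying $w(x_1,\dots,x_p)=w(x_2,\dots,x_p,x_1)$.
\end{fact}

Fix an odd prime $p>|H|$. Among the idempotent cyclic $p$-ary polymorphisms of $H$, choose $w$ so that its set of term operations is minimal under inclusion. From now on, an \emph{algebra} is one obtained from $(V(H);w)$ by finite products, subalgebras and homomorphic images.

\begin{fact}[Absorption Theorem \cite{BK}; see \cite{Z21,BBBKZ} for this ternary form]\label{absorption}
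If $S$ and $S'$ are absorption-free and $\rho\le S\times S'$ is linked, then $\rho=S\times S'$. In particular, the only connected tolerance of $S$ is $S^2$.
\end{fact}

An algebra is \emph{abelian} if every term $t$ satisfies
\begin{equation}\label{tc}
t(a,\bar b)=t(a,\bar c)\quad\Longrightarrow\quad t(a',\bar b)=t(a',\bar c)
\end{equation}
for all elements $a,a'$ and tuples $\bar b,\bar c$. It is \emph{affine} if it carries an abelian group structure of order prime to $p$ with $w(\bar x)=(x_1+\dots+x_p)/p$. Any element can serve as the zero.

\begin{fact}[Hobby and McKenzie \cite{HM}; see also \cite{BKS}]\label{affine}
Every abelian algebra is affine, and $x-y+z$ is a term operation of every affine algebra.
\end{fact}

Consequently products and homomorphic images of affine algebras are affine.

\begin{dfn}[instance]
An \emph{instance} has a nonempty set $V$ of variables, an algebra $L(x)$ for each $x\in V$, called its \emph{list}, and \emph{pair lists} $L(x,z)\le L(x)\times L(z)$, possibly empty. We require that $L(z,x)$ be the converse of $L(x,z)$ and that $L(x,x)\subseteq\Delta$. A \emph{solution} is a map $g$ with $(g(x),g(z))\in L(x,z)$ for all $x,z$. The instance is \emph{consistent} if $L(x,x)=\Delta$ and $L(x,z)\subseteq L(x,y)\circ L(y,z)$ for all $x,y,z$.
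\end{dfn}

Consider a consistent instance. Taking $z=x$ shows that its pair lists are subdirect. For each $x$, fix a congruence $\mu_x$ of $L(x)$ that is minimal among those different from $\Delta$. If $|L(x)|=1$, put $\mu_x=\Delta$.

\begin{dfn}[central variable]
A variable $x$ is \emph{central} if there is a homomorphism $\delta_x$ from the algebra $\mu_x\le L(x)^2$ to an affine algebra with $\delta_x^{-1}(0)=\Delta$. For $y\in V$, let
\[
W_y=\{x\in V\mid x\text{ is central or }L(y,x)\text{ is not linked}\}.
\]
\end{dfn}

Note that $W_y$ contains $y$ and every variable with a one-element list.

\begin{dfn}[network]
A \emph{network} is a finite nonempty set of \emph{nodes} with constraints. Each node has a label $(x,z)\in V^2$. It is then called a \emph{copy of $x$} and takes values in $L(x)$. There are three kinds of constraints.
\begin{itemize}
\item A \emph{pair constraint} imposes $L(x,z)$ on a node labelled $(x,z)$ and a node labelled $(z,x)$.
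\item A \emph{tight link} makes two copies of $x$ equal.
\item A \emph{loose link} makes two copies of $x$ congruent modulo $\mu_x$.
\end{itemize}
The network is \emph{ample} if, for every copy $u$ of any $x$ and every copy $v$ of any $z$ (possibly $u=v$), each pair in $L(x,z)$ equals $(r(u),r(v))$ for some solution $r$ of the network.
\end{dfn}

\begin{dfn}[the relaxation $N_y$]
The network $N_y$ has one node for each label, and all the pair constraints. For all $x,z$ it has a link between $(x,x)$ and $(x,z)$. This link is tight if $x\in W_y$ and loose otherwise.
\end{dfn}

\subsection{Main Procedures}

\textsc{PreProcessing} replaces $L(x,z)$ by its intersection with $L(x,y)\circ L(y,z)$ until nothing changes. Whenever a pair list is updated, so is its converse. The procedure fails if a pair list is empty. Otherwise it shrinks each $L(x)$ to $\{a\mid(a,a)\in L(x,x)\}$, which leaves a consistent instance.

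\begin{algorithm}[H]
\caption{Deciding whether an instance has a solution.}
\begin{algorithmic}[1]
\Function{Solve}{$V,L$}
\State run \textsc{PreProcessing}; if it fails, \Return no \label{start}
\If{all lists are singletons} \Return yes \EndIf
\ForAll{$y\in V$ and nodes $u,v$ of $N_y$, copies of $x,z$ respectively}
\State using \textsc{Extend}, compute $Q=\{(r(u),r(v))\mid r\text{ is a solution of }N_y\}$
\If{$L(x,z)\not\subseteq Q$} replace $L(x,z)$ by $L(x,z)\cap Q$ and go to line \ref{start} \EndIf
\EndFor
\State \Return yes \label{yes}
\EndFunction
\end{algorithmic}
\end{algorithm}

Here $\mu_x$, $W_y$ and $N_y$ always refer to the current lists.

\paragraph{Solving the Relaxation}
\textsc{Extend} decides whether $N_y$ has a solution with prescribed values at $u$, $v$ and $(y,y)$. Trying all values gives $Q$. Let $b$ be the value prescribed at $(y,y)$, and let $X$ be the set of all $x$ for which $L(y,x)$ is not linked.
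\begin{itemize}
\item For $x\in X$, put $A_x=\{a\mid (b,a)\in L(y,x)\}$ and let $f_x$ be the identity map of $A_x$.
\item For $x\notin X$, put $A_x=L(x)/\mu_x$ and let $f_x:L(x)\to A_x$ be the quotient map.
\end{itemize}
Enumerate the sets $\{x,z\}\subseteq V$, allowing $x=z$, as $e_1,\dots,e_\ell$. For $e_i=\{x,z\}$, view the pairs in $L(x,z)$ as values for the nodes $(x,z)$ and $(z,x)$. Let $P_i$ consist of those pairs that respect the prescribed values and lie in the domain of $f_x\times f_z$. Let $J$ be the instance whose lists are the $A_x$ and whose pair lists are the images of the $P_i$.

Let $T\le P_1\times\dots\times P_\ell$ consist of the assignments in which, for each $x$, all copies of $x$ have the same image under $f_x$. Define a homomorphism from $T$ to an affine algebra by
\[
h(r)=\big(\delta_x(r(x,x),r(x,z))\big)_{x\in W_y\setminus X,\ z\in V}.
\]
A \emph{fork} of $T$ is a triple $(i,a,a')$ that has a \emph{witness}. This is a pair $r,r'\in T$ that agree in the first $i-1$ coordinates and have $r_i=a$ and $r'_i=a'$.

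\begin{algorithm}[H]
\caption{Deciding whether $N_y$ has a solution with the prescribed values.}
\begin{algorithmic}[1]
\Function{Extend}{$N_y$, prescribed values}
\State find some $r_0\in T$; if there is none, \Return no
\State find one witness $(r,r')$ for each fork of $T$
\State let $U$ be the subgroup generated by their differences $h(r)-h(r')$
\State \Return yes if $h(r_0)\in U$, and no otherwise
\EndFunction
\end{algorithmic}
\end{algorithm}

Both searches use recursive calls to \textsc{Solve}, as described in Lemma~\ref{extend}.

\subsection{Examples}

If all lists are affine, then every variable is central, with $\delta_x(a,b)=a-b$. Each $N_y$ is equivalent to the instance, and \textsc{Extend} solves it by lifting from a quotient.

If all lists are two-element majority algebras, then no variable is central and loose links impose nothing. The set $W_y$ consists of the variables tied to $y$ by a bijection.

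Finally, suppose that $L(x)=\{0,1,2\}$, that $\{0,1\}$ is affine, and that $w$ returns $2$ whenever some argument is $2$. Then $w$ sends the pairs $(0,1),(2,2),\dots,(2,2)$ into $\Delta$, so $x$ is not central. If $y$ has the same list and the pair list forces $x=2\Leftrightarrow y=2$, then $x\in W_y$. Fixing $y=0$ turns the constraints among all such variables into linear equations, which are solved recursively.

\section{Proofs}

\noindent\textbf{Proof of Theorem \ref{main}.}
Take $V=V(G)$ and give each variable the list $(V(H);w)$. Let $L(x,z)$ consist of the pairs that define a homomorphism from the subdigraph induced on $\{x,z\}$ to $H$. The solutions of this instance are the homomorphisms from $G$ to $H$.

We show that \textsc{Solve} is correct by induction on the largest list size. The case of singleton lists is clear. By Lemma~\ref{extend}, the relations $Q$ are computed correctly. A solution of the instance gives a solution of every $N_y$, so no update loses a solution. Pair lists remain subalgebras, because they are obtained by intersections, compositions and projections. If line~\ref{yes} is reached, then the instance is consistent and every $N_y$ is ample, so Lemma~\ref{complete} provides a solution. Lemma~\ref{time} gives the running time. \qed

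\subsection{Forks and List Update}

\begin{lemma}\label{forks}
Let $T\le P_1\times\dots\times P_\ell$, let $r_0\in T$, and let $h$ be a homomorphism from $T$ to an affine algebra. Choose one witness $(r,r')$ for each fork, and let $U$ be the subgroup generated by the differences $h(r)-h(r')$. Then $h(T)=h(r_0)+U$.
\end{lemma}

\begin{proof}
The set $h(T)$ is closed under $x-y+z$, so it contains $h(r_0)+U$. For the converse, work modulo $U$. We show by downward induction on $i$ that $h$ depends only on the first $i$ coordinates. This is trivial for $i=\ell$, and the case $i=0$ proves the lemma.

Assume it for some $i\ge1$, and regard $h$ as a homomorphism on prefixes of length $i$. Let $(s,a)$ and $(s,a')$ be two such prefixes. The chosen witness of $(i,a,a')$ has prefixes $(t,a)$ and $(t,a')$ with $h(t,a)=h(t,a')$. Since $w$ is cyclic, it satisfies the weak NU identities, and so
\[
w\big((s,a),(t,a'),(t,a'),\dots,(t,a')\big)=w\big((s,a'),(t,a),(t,a'),\dots,(t,a')\big).
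\]
Applying $h$ gives $h(s,a)+h(t,a')=h(s,a')+h(t,a)$. Hence $h(s,a)=h(s,a')$.
\end{proof}

\begin{lemma}\label{extend}
Suppose that the instance has $n$ variables and largest list size $d$, where $2\le d\le|H|$. Then \textsc{Extend} can be carried out with $\mathcal O(n^3)$ calls to \textsc{Solve}, each with at most $2n$ variables and lists of size less than $d$. It is correct if these calls are.
\end{lemma}

\begin{proof}
In a solution of $N_y$ with the prescribed values, all copies of $y$ equal $b$. So for $x\in X$ the common value of the copies of $x$ lies in $A_x$. These solutions are therefore exactly the $r\in T$ with $h(r)=0$. By Lemma~\ref{forks}, one exists if and only if $T\ne\emptyset$ and $h(r_0)\in U$.

For $x\in X$ we have $A_x\ne L(x)$, since otherwise $L(y,x)$ would be linked. Hence $|A_x|<d$ for every $x$. The members of $T$ arise from the solutions of $J$ by choosing a preimage in each $P_i$ independently. So a solution of $J$ gives $r_0$.

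To find a witness of $(i,a,a')$, take two copies of $J$ and identify the two copies of each variable in $e_1\cup\dots\cup e_{i-1}$. Fix the variables of $e_i$ to the image of $a$ in the first copy, and to the image of $a'$ in the second. A witness gives a solution of this instance. Conversely, a solution gives a witness if we choose equal preimages in $P_1,\dots,P_{i-1}$ and choose $a,a'$ in $P_i$.

There are $\mathcal O(n^2)$ triples $(i,a,a')$. For each, a solution is found with $\mathcal O(n)$ calls by fixing the variables one at a time.
\end{proof}

\subsection{Two Lemmas on Absorption}

The following lemmas are known, the first from \cite{BBBKZ} and the second from \cite{Br,Z24}. We include proofs.

\begin{lemma}\label{term}
There is a ternary term $m$ such that, for every algebra $A$ and every absorbing $C\le A$, the value of $m$ lies in $C$ whenever two arguments do. If $C$ is $2$-absorbing, one argument suffices.
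\end{lemma}

\begin{proof}
Put $m(x,y,z)=w(x,\dots,x,y,\dots,y,z)$, with $(p-1)/2$ occurrences each of $x$ and $y$. Say that a set of variables \emph{forces} a term if the term takes a value in $C$ whenever these variables do. For a $p$-ary term $f$, let $w_f$ be obtained by applying $w$ to the $p$ cyclic shifts of $f$. Then $w_f$ is cyclic. By the choice of $w$, we can write $w$ as a term in $w_f$. This identity holds on $V(H)$, and hence in $A$.

Let $t$ witness that $C$ is absorbing. The Boolean majority function of $p$ variables is a composition of ternary majorities. Let $f$ be the same composition of $t$. Any majority of the variables forces $f$, and therefore forces $w_f$. Now split the variables into two parts. By induction on terms, every term in $w_f$ is forced by one of the parts. Apply this to $w$, with two intervals of lengths $(p\pm1)/2$. As $w$ is cyclic, every cyclic interval of length $(p+1)/2$ forces it. This is the first claim.

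If $C$ is $2$-absorbing with a binary term $t$, take $f=t(x_1,t(x_2,\dots))$. Each single variable forces $f$ and $w_f$. So some variable forces $w$, and by cyclicity every variable does.
\end{proof}

\begin{lemma}\label{centre}
Let $\rho\le B\times S$ be subdirect and $S$ absorption-free. If any two elements of $S$ have a common neighbour in $B$, then $C=\{b\mid \{b\}\times S\subseteq\rho\}$ is a nonempty $2$-absorbing subalgebra of $B$.
\end{lemma}

\begin{proof}
Suppose that any $j$ elements of $S$ have a common neighbour. The $(j+1)$-tuples with a common neighbour then form a subdirect subalgebra of $S^j\times S$. In it, a constant tuple is adjacent to all of $S$, so it is the full product by Fact~\ref{absorption}. By induction, $C\ne\emptyset$. It is a subalgebra, being the intersection of the neighbourhoods of the elements of $S$.

Enumerate $B\times C$ as $(b_i,c_i)_{i\in I}$. Say that $\bar a\in B^I$ \emph{sees} $u\in S^{I\times S}$ if $(a_i,u_{i,s})\in\rho$ for all $i,s$. Then $\bar c$ sees every $u$, and $\bar b$ sees some $u_0$. Let $Z$ be the set of pairs $(u,v)$ such that, for some binary term $t$, the tuple $t(\bar b,\bar c)$ sees $u$ and $t(\bar c,\bar b)$ sees $v$. This is a subalgebra containing all pairs $(u_0,u)$ and $(u,u_0)$. So it is linked, and hence full. Taking $u_{i,s}=v_{i,s}=s$ gives a term $t$ with $t(b_i,c_i),t(c_i,b_i)\in C$ for all $i$.
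\end{proof}

\subsection{Cells}\label{sec:cells}

For $B\le A$, let $\theta_B$ be the congruence of $A$ generated by $B^2$. Given a homomorphism from $B$ onto $S$ and a subalgebra $E\le B$, we say that a tolerance $\tau$ of $A$ \emph{covers $S$ on $E$} if $\tau\cap E^2$ is mapped onto $S^2$.

\begin{dfn}[steps and cells]
A congruence $\sigma$ of $A$ \emph{splits} $B\le A$ if
\begin{itemize}
\item $B/\sigma$ is absorption-free and has at least two elements, and
\item every tolerance $\tau$ of $A$ with $\tau\subseteq\theta_B$ and $\tau\not\subseteq\sigma$ covers $B/\sigma$ on $B$.
\end{itemize}
A \emph{step from $B$} is either a proper absorbing subalgebra of $B$ (an \emph{absorbing step}), or a $\sigma$-class of $B$ for some $\sigma$ that splits $B$ (a \emph{class step}). A \emph{cell} of $A$ is a subalgebra reached from $A$ by a chain of zero or more steps.
\end{dfn}

Under a surjective homomorphism $\pi:R\to A$, the preimage of a step is a step of the same kind. Indeed, if $\sigma$ splits $B$, then $\pi^{-1}(\sigma)$ splits $\pi^{-1}(B)$: given a tolerance $\tau\subseteq\theta_{\pi^{-1}(B)}$, apply the definition to $\pi(\tau)\subseteq\theta_B$. Thus preimages of cells are cells.

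\begin{lemma}\label{exist}
Let $B$ be a cell of $A$.
\begin{enumerate}
\item[(a)] If $\tau,\tau'$ are tolerances and the transitive closure of $\tau\cup\tau'$ is $\theta_B$, then $\tau\cup\tau'$ induces a connected graph on $B$.
\item[(b)] If $\sigma$ is maximal among the congruences strictly below $\theta_B$ and $B/\sigma$ is absorption-free, then $\sigma$ splits $B$. In particular, there is a step from $B$ whenever $|B|>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The graph is connected on the $\theta_B$-class $K$ containing $B$. Intersect $K$ with the successive members of a chain leading to $B$. A class step changes nothing, since its congruence contains $\theta_B$. An absorbing step preserves connectivity. Indeed, let $b,b'$ lie in the smaller set and let $(a_i)$ be a walk from $b$ to $b'$ in the larger one. Then the walks $m(a_i,b,b)$, $m(b',a_i,b)$ and $m(b',b',a_i)$ together join $b$ to $b'$ in the smaller set.

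(b) We have $|B/\sigma|>1$ because $\sigma$ is strictly below $\theta_B$. Let $\tau\subseteq\theta_B$ be a tolerance with $\tau\not\subseteq\sigma$. By maximality, (a) applies to $\tau\cup\sigma$. So the image of $\tau\cap B^2$ is a connected tolerance of $B/\sigma$, and Fact~\ref{absorption} applies.
\end{proof}

\begin{lemma}\label{cover}
Let $B,D$ be intersecting cells of $A$, and let $g$ be a homomorphism from $B$ onto an absorption-free algebra $S$. If a tolerance $\tau\subseteq\theta_D$ covers $S$ on $B$, then it covers $S$ on $B\cap D$.
\end{lemma}

\begin{proof}
We use induction on the total length of two chains leading to $B$ and $D$. The case $D=A$ is trivial. Otherwise let $D'$ precede $D$ in its chain, and put $E=B\cap D'$. By induction, $\tau$ covers $S$ on $E$.

If $D$ is an absorbing step, then $\tau\cap(B\cap D)^2$ is a nonempty absorbing subalgebra of $\tau\cap E^2$. Its image is absorbing in $S^2$, so it is all of $S^2$.

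Now let $D$ be a class step with congruence $\sigma$, and put $S'=D'/\sigma$. If $E$ lies in one $\sigma$-class, then $E=B\cap D$ and we are done. Otherwise $\theta_E\not\subseteq\sigma$, so $\theta_E$ covers $S'$ on $D'$. Since $\theta_E\subseteq\theta_B$, induction applies with $D',B$ in the roles of $B,D$. It shows that $E$ maps onto $S'$. Hence
\[
\rho_1=\{(g(a),a/\sigma)\mid a\in E\},\qquad
\rho_2=\{((g(a),g(a')),a/\sigma)\mid (a,a')\in\tau\cap E^2\}
\]
are subdirect in $S\times S'$ and $S^2\times S'$ respectively.

As $\tau\subseteq\theta_D\subseteq\sigma$, any two elements of $S$ have a common neighbour in $\rho_1$. So $\rho_1$ is full by Fact~\ref{absorption}. Each pair $(s,s)$ is then adjacent to all of $S'$ in $\rho_2$, so $\rho_2$ is full as well. Taking $a/\sigma$ to be the class $D$ finishes the proof.
\end{proof}

\begin{lemma}\label{restrict}
Let $E\subseteq D$ be cells, and let $C$ be a step from $D$ with $\emptyset\ne E\cap C\ne E$. Then $E\cap C$ is a step from $E$ of the same kind, with the same congruence if it is a class step. Consequently, a nonempty intersection of two cells is a cell, and is reached from either of them by steps.
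\end{lemma}

\begin{proof}
This is clear for an absorbing step. Let $C$ be a class step with congruence $\sigma$. A tolerance $\tau\subseteq\theta_E$ with $\tau\not\subseteq\sigma$ covers $D/\sigma$ on $D$, and hence on $E$ by Lemma~\ref{cover}. Taking $\tau=\theta_E$ gives $E/\sigma=D/\sigma$. So $\sigma$ splits $E$. For the last statement, intersect one cell with the successive members of a chain leading to the other.
\end{proof}

\begin{lemma}\label{meet}
Let $E$ be a cell.
\begin{enumerate}
\item[(a)] An absorbing subalgebra of $E$ meets every class step from $E$.
\item[(b)] A $2$-absorbing subalgebra of $E$ meets every cell contained in $E$.
\item[(c)] If two class steps from $E$, with congruences $\sigma$ and $\sigma'$, are disjoint, then $\theta_E\cap\sigma=\theta_E\cap\sigma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An absorbing subalgebra maps onto every absorption-free quotient.

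(b) Let $C$ be $2$-absorbing. It meets every class step by (a). It meets every absorbing step $C'$, since $m(c,c',c')\in C\cap C'$ for $c\in C$ and $c'\in C'$. The intersection is $2$-absorbing in the step, so we can continue along the chain given by Lemma~\ref{restrict}.

(c) Suppose that $\theta_E\cap\sigma\not\subseteq\sigma'$. Then $\theta_E\cap\sigma$ covers $E/\sigma'$, so any two $\sigma'$-classes of $E$ meet a common $\sigma$-class. The image of $E$ in $E/\sigma\times E/\sigma'$ is therefore linked, and hence full. This contradicts disjointness. The other inclusion is symmetric.
\end{proof}

\begin{lemma}\label{helly}
For $1\le i\le n$, let $C_i$ be a step from a cell $D_i$ of $A$. Suppose that $\bigcap_i C_i$ is empty, but becomes nonempty when any one $C_i$ is replaced by $D_i$. If $C_1$ is an absorbing step, then $n=2$.
\end{lemma}

\begin{proof}
Clearly $n\ge2$. For $j>1$, the sets $C_1$ and $C_j$ cut out disjoint nonempty parts of the cell $D_1\cap D_j\cap\bigcap_{i\ne1,j}C_i$. By Lemmas \ref{restrict} and \ref{meet}(a), $C_j$ is an absorbing step. If $n\ge3$, choose $a_j\in D_j\cap\bigcap_{i\ne j}C_i$ for $j=1,2,3$. Then $m(a_1,a_2,a_3)$ lies in every $C_i$, a contradiction.
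\end{proof}

\begin{lemma}\label{project}
Let $\pi:R\to A$ be a surjective homomorphism and $D$ a cell of $R$.
\begin{enumerate}
\item[(a)] If $B$ is a cell of $A$ with $\pi(D)\subsetneq B$, then some step from $B$ is $2$-absorbing or contains $\pi(D)$.
\item[(b)] The set $\pi(D)$ contains a one-element cell of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{restrict}, a chain leads from $\pi^{-1}(B)$ to $D$. It contains a step $E'$ from a cell $E$ with $\pi(E)=B\ne\pi(E')$. If this step is absorbing, take $\pi(E')$. Otherwise let $\sigma$ be its congruence and put $S=E/\sigma$. The relation $\rho=\{(\pi(e),e/\sigma)\mid e\in E\}$ is subdirect in $B\times S$ and is not full.

If $\theta_E\cap\ker\pi\not\subseteq\sigma$, then this congruence covers $S$ on $E$. Lemma~\ref{centre}, applied to $\rho$, gives a $2$-absorbing step. So assume that $\theta_E\cap\ker\pi\subseteq\sigma$. Then $\rho$ is the graph of a homomorphism $g$ from $B$ onto $S$. Put $\tau=\theta_E\cap\sigma$, and note that $\ker g\subseteq\pi(\tau)\subseteq\theta_B$.

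Suppose that the transitive closure of $\pi(\tau)$ is $\theta_B$. By Lemma~\ref{exist}(a) and Fact~\ref{absorption}, $\pi(\tau)$ covers $S$ on $B$. Thus $\tau$ covers $S$ on $\pi^{-1}(B)$, through the map $g\pi$. By Lemma~\ref{cover} it covers $S$ on $E$. This is impossible, because $\tau\subseteq\sigma$ and $|S|>1$.

Hence $\pi(\tau)$ lies in a congruence $\sigma'$ that is maximal among those strictly below $\theta_B$. Since $B/\sigma'$ is a quotient of $S$, Lemma~\ref{exist}(b) shows that $\sigma'$ splits $B$. One $\sigma'$-class of $B$ contains $\pi(E')$, and so contains $\pi(D)$.

(b) Let $B$ be a minimal cell meeting $\pi(D)$, and put $D'=D\cap\pi^{-1}(B)$. If $\pi(D')\ne B$, then (a) gives a step from $B$ that meets $\pi(D')$. In the $2$-absorbing case, this follows from Lemma~\ref{meet}(b) in $R$. So minimality forces $\pi(D')=B$. By minimality again, there is no step from $B$, and $|B|=1$.
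\end{proof}

\subsection{Correctness Proof for the Main Algorithm}

We first give a criterion for a variable to be central.

\begin{lemma}\label{central}
Let $\tau\ne\Delta$ be a tolerance of $L(x)$ contained in $\mu_x$. Suppose that \eqref{tc} holds for all terms $t$, all $a,a'\in L(x)$ and all tuples with $(b_i,c_i)\in\tau$. Then $x$ is central.
\end{lemma}

\begin{proof}
Every subalgebra $E$ with $E^2\subseteq\tau$ is abelian. Fact~\ref{affine}, applied to the product of these subalgebras, gives a term $q$ with $q(a,b,b)=q(b,b,a)=a$ on each of them. If $(a,b)\in\tau$, then $a$ and $b$ generate such a subalgebra, because $\tau$-neighbourhoods are subalgebras. So if $(a,b),(b,c)\in\tau$, then
\[
(a,c)=q\big((a,b),(b,b),(b,c)\big)\in\tau.
\]
Thus $\tau$ is a congruence, and $\tau=\mu_x$ by minimality.

Call two elements of the algebra $\mu_x$ equivalent if the same unary polynomials of $\mu_x$ send them into $\Delta$. This is a congruence, and by \eqref{tc} the set $\Delta$ is one of its classes. Let $\delta:\mu_x\to M$ be the quotient map, and write $0=\delta(\Delta)$. It remains to show that $M$ is affine.

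For $z=\delta(b,c)$, representing $0$ by $(b,b)$ gives $q(z,0,0)=q(0,0,z)=z$. Let $E\ni a$ and $E'\ni a'$ be classes of $\mu_x$, and let $E''$ be the class of $q(a,a,a')$. The maps
\[
e\mapsto q\big(e,(a,a),(a',a')\big)\quad\text{and}\quad e\mapsto q\big((a,a),(a,a),e\big)
\]
preserve $\delta$. They send $E^2$ and $(E')^2$, respectively, into $(E'')^2$. By repetition, $M=\delta(E^2)$ for a single class $E$. Since $E$ is affine, so is $M$.
\end{proof}

\begin{lemma}\label{complete}
A consistent instance in which every $N_y$ is ample has a solution.
\end{lemma}

\begin{proof}
Let $B=(B_x)_{x\in V}$, where $B_x$ is a cell of $L(x)$. A solution of a network is \emph{in $B$} if every copy of every $x$ takes a value in $B_x$. Call $B$ \emph{admissible} if every ample network has a solution in $B$. The full lists are admissible. Choose an admissible $B$ with $\sum_x|B_x|$ least. It suffices to show that every $B_x$ is a singleton, for then a solution of any $N_y$ in $B$ solves the instance.

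We use two observations. First, let $R$ be the algebra of solutions of an ample network. For each copy $v$ of $x$, the projection $\pi_v:R\to L(x)$ is onto. So restricting any nodes to cells defines a cell of $R$ or the empty set, by Lemma~\ref{restrict}.

Second, two disjoint ample networks joined by one tight link form an ample network. Indeed, a solution of either side extends to the other side. A listed pair prescribed at nodes on opposite sides is realized by using consistency to choose the value at the link.

\medskip\noindent\textbf{Claim 1.} \emph{If $N$ is ample and $v$ is a copy of $x$, then the solutions of $N$ in $B$ take every value of $B_x$ at $v$.}

Suppose not. Lemma~\ref{project}(a) gives a step $C$ from $B_x$ that is $2$-absorbing or contains all the values taken at $v$. We show that replacing $B_x$ by $C$ preserves admissibility, which contradicts the choice of $B$. Let $N'$ be ample.

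If $C$ is $2$-absorbing, start from the solutions of $N'$ in $B$ and restrict the copies of $x$ to $C$ one at a time. By Lemma~\ref{meet}(b), a solution always remains. In the other case, join each copy of $x$ in $N'$ by a tight link to the node $v$ of a fresh duplicate of $N$. The result is ample, so it has a solution in $B$. This solution puts every copy of $x$ in $N'$ into $C$.

\medskip\noindent\textbf{Claim 2.} \emph{Every $B_x$ is absorption-free.}

Suppose that $C$ is an absorbing step from $B_x$. Then some ample network has no solution in $B$ with all copies of $x$ in $C$. Let $R$ be its algebra of solutions. For each node, take a chain leading to its cell in $B$, extend it by $C$ if the node is a copy of $x$, and pull it back to $R$. The last members of these chains have empty intersection. Shorten the chains as far as possible while this remains true, and discard those of length zero.

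By admissibility and Claim~1, at least two chains still end in $C$, say those of $u$ and $v$. By Lemma~\ref{helly}, no other chain remains. So no member of $R$ has both $u$ and $v$ in $C$. But $(c,c)\in L(x,x)$ for $c\in C$, which contradicts ampleness.

\medskip\noindent\textbf{Claim 3.} \emph{Every $B_y$ is a singleton.}

Suppose that $|B_y|>1$. By Claim~2 and Lemma~\ref{exist}(b), some $\sigma$ splits $B_y$. Take a solution $s$ of $N_y$ in $B$. It gives the same value to all copies of $y$. Let $C$ be the $\sigma$-class of $B_y$ containing this value, and let $B'$ be obtained by replacing $B_y$ with $C$.

Since $B'$ is not admissible, some ample network $N$ has no solution in $B'$. Choose $N$ with the fewest tight links. Giving each node the value of $s$ at its label satisfies all pair constraints, all loose links, and all tight links on variables of $W_y$. Hence $N$ has a tight link between copies $u,u'$ of some $x\notin W_y$. We will show that $x$ is central, which is a contradiction.

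\smallskip\emph{Loosening the link.}
Make this link loose, and let $R$ be the algebra of solutions of the new network. The new network is ample and has fewer tight links, so it has a solution in $B'$. By Lemma~\ref{project}(b), it has such a solution $r^*$ with $r^*(u)=c$, where $\{c\}$ is a cell of $L(x)$.

Consider the cell of all $r\in R$ that are in $B$ and have $r(u)=c$. By Claim~1 for $N$, it meets $\pi_{u'}^{-1}(c)$. Restrict the copies of $y$ to $C$ one at a time. The solution $r^*$ always remains. At the end no member of $\pi_{u'}^{-1}(c)$ remains, since it would solve $N$ in $B'$. Let $v$ be the copy of $y$ whose restriction removes the last such member, and let $D$ be the cell just before that restriction. Then $D$ meets both $\pi_v^{-1}(C)$ and $\pi_{u'}^{-1}(c)$, but misses their intersection.

Now follow a chain from $L(x)$ to $\{c\}$. Let $F'$ be its first member for which $\pi_{u'}^{-1}(F')$ misses $D\cap\pi_v^{-1}(C)$, and let $F$ be the preceding member. Then $\pi_v^{-1}(C)$ and $\pi_{u'}^{-1}(F')$ cut out disjoint nonempty parts of the cell
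\[
E=D\cap\pi_{u'}^{-1}(F).
\]
By Lemmas \ref{restrict} and \ref{meet}(a), $F'$ is a class step, say with congruence $\sigma'$. By Lemma~\ref{meet}(c),
\[
\theta_E\cap\pi_v^{-1}(\sigma)=\theta_E\cap\pi_{u'}^{-1}(\sigma')\ne\theta_E .
\]

\smallskip\emph{The variable $x$ is central.}
Every $r\in E$ has $r(u)=c$, so $r(u')$ lies in the $\mu_x$-class of $c$. Therefore the tolerance $\tau=\pi_{u'}(\theta_E)$ is contained in $\mu_x$. It is not contained in $\sigma'$, so $\tau\ne\Delta$, and the minimality of $\mu_x$ gives $\mu_x\cap\sigma'=\Delta$. Thus for all $(r,r')\in\theta_E$,
\begin{equation}\label{bridge}
r(u')=r'(u')\quad\Longleftrightarrow\quad (r(v),r'(v))\in\sigma .
\end{equation}

Fix a term $t$ and pairs $(b_i,c_i)\in\tau$. Lift the pairs to $(r_i,r'_i)\in\theta_E$, and put $b'_i=r_i(v)$ and $c'_i=r'_i(v)$. For each $(e,a)\in L(y,x)$, ampleness gives $r_0\in R$ with $r_0(v)=e$ and $r_0(u')=a$. Applying \eqref{bridge} to the pair $(t(r_0,\bar r),t(r_0,\bar r'))\in\theta_E$ yields
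\[
t(a,\bar b)=t(a,\bar c)\quad\Longleftrightarrow\quad \big(t(e,\bar b'),t(e,\bar c')\big)\in\sigma .
\]
The left side depends only on $a$, and the right side only on $e$. Since $x\notin W_y$, the relation $L(y,x)$ is linked. So the left side has the same truth value for every $a\in L(x)$. By Lemma~\ref{central}, $x$ is central.
\end{proof}

\begin{lemma}\label{time}
For fixed $H$, \textsc{Solve} runs in time $n^{\mathcal O(d)}$ on instances with $n$ variables and lists of size at most $d\le|H|$.
\end{lemma}

\begin{proof}
There are finitely many algebras of size at most $|H|$ up to isomorphism, so $\mu_x$ and $\delta_x$ can be read from a fixed table. Each return to line~\ref{start} deletes a pair, so there are $\mathcal O(n^2)$ passes. A pass calls \textsc{Extend} $\mathcal O(n^5)$ times. Testing $h(r_0)\in U$ amounts to solving a linear system of polynomial size over a fixed modulus. By Lemma~\ref{extend}, the running time $t_d(n)$ satisfies
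\[
t_d(n)\le \mathcal O(n^{10})\,t_{d-1}(2n)+\mathcal O(n^{\gamma}),\qquad t_1(n)=\mathcal O(n^{\gamma}),
\]
for an absolute constant $\gamma$. Hence $t_d(n)=\mathcal O(n^{10d+\gamma})$, with a constant depending only on $H$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{BBBKZ} L. Barto, Z. Brady, A. Bulatov, M. Kozik and D. Zhuk. Unifying the three algebraic approaches to the CSP via minimal Taylor algebras. \emph{TheoretiCS} 3, article 14, 2024.
\bibitem{BK} L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science} 8(1), 2012.
\bibitem{BKS} L. Barto, M. Kozik and D. Stanovsk\'y. Mal'tsev conditions, lack of absorption, and solvability. \emph{Algebra Universalis} 74, 2015.
\bibitem{Bod} M. Bodirsky. Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838.
\bibitem{Br} Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.
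\bibitem{B17} A. Bulatov. A dichotomy theorem for nonuniform CSPs. \emph{FOCS}, 2017.
\bibitem{B20} A. Bulatov. A dichotomy theorem for nonuniform CSPs simplified. arXiv:2007.09099.
\bibitem{BD} A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{BJK} A. Bulatov, P. Jeavons and A. Krokhin. Classifying the complexity of constraints using finite algebras. \emph{SIAM J. Comput.} 34, 2005.
\bibitem{FKMR} T. Feder, J. Kinne, A. Murali and A. Rafiey. Dichotomy for digraph homomorphism problems. arXiv:1701.02409.
\bibitem{FV} T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.} 28, 1998.
\bibitem{HN} P. Hell and J. Ne\v{s}et\v{r}il. On the complexity of $H$-coloring. \emph{J. Combin. Theory Ser. B} 48, 1990.
\bibitem{HM} D. Hobby and R. McKenzie. \emph{The Structure of Finite Algebras}. Contemporary Mathematics 76, AMS, 1988.
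\bibitem{MM} M. Mar\'oti and R. McKenzie. Existence theorems for weakly symmetric operations. \emph{Algebra Universalis} 59, 2008.
\bibitem{W} R. Willard. Refuting Feder, Kinne and Rafiey. arXiv:1707.09440.
\bibitem{Z20} D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67(5), 2020.
\bibitem{Z21} D. Zhuk. Strong subalgebras and the constraint satisfaction problem. \emph{J. Mult.-Valued Logic Soft Comput.} 36, 2021. arXiv:2005.00593.
\bibitem{Z24} D. Zhuk. A simplified proof of the CSP Dichotomy Conjecture and XY-symmetric operations. arXiv:2404.01080.
\bibitem{Z26} D. Zhuk. Universal algorithms for the Constraint Satisfaction Problem. arXiv:2612.39321.
\end{thebibliography}
}

\end{document}
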